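# Leader-follower lattices with uncertain links: optimal variance in one, two, and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-integrator followers on a lattice of side $N$ whose boundary has access to the leader. The followers run a consensus algorithm with nonnegative bounded gains and a fixed range. Each directed link is uncertain: it may be time-varying, delayed, and nonlinear, with slope between $1$ and $\kappa$ times its nominal gain. The disturbances are independent and Gaussian, with a white part and a colored part of bounded variance. For every $\kappa>1$, we prove that the smallest achievable worst-case variance is $\Theta(N)$ in 1D, $\exp(\Theta(\sqrt{\log N}))$ in 2D, and $\Theta(1)$ in three or more dimensions. In each dimension, one acyclic network with at most two neighbors per follower attains the optimal order for all $N$ and $\kappa$. In contrast, every spatially uniform network has worst-case variance at least of order $N$, in every dimension and for every $\kappa>1$.

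## I. Introduction

A large formation is called coherent if the variance of every follower's deviation from the leader stays bounded as the formation grows. For undirected lattices of side $N$ driven by white noise, the variance has order $N$, $\log N$, and $1$ in one, two, and three dimensions [2]. Lin [1] showed that directed lattices with unit gains give $\sqrt N$, $\log N$, and $1$, and related these orders to random walks on the undirected lattice. Nonuniform gains in 1D are studied in [3], [4], and dynamic feedback in [5].

These scaling laws assume that the gains are implemented exactly. For undirected networks the assumption is harmless if the errors are reciprocal: by Rayleigh's monotonicity law [6], changing the gains by factors in $[1,\kappa]$ changes each variance by at most a factor $\kappa$. Directed links obey no such law. Stability margins for an uncertain directed edge are given in [7], and random multiplicative noise is treated in [8]. We ask which scaling laws survive when all links are uncertain, and what the best network can guarantee.

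There are three contributions, all for nonnegative bounded gains of fixed range and multiplicative link errors.

1. The known laws are fragile. In every dimension, arbitrarily small constant gain errors raise the white-noise variance of a uniform lattice to at least order $\sqrt N$.
2. We construct a network that is coherent in 3D for every finite error ratio $\kappa$, even with delays, nonlinear links, and colored Gaussian disturbances. Its 2D version is coherent under constant gain errors and white noise.
3. We prove matching lower bounds for the full uncertainty model, over all networks, including those with cycles. In 2D the optimum lies strictly between every power of $\log N$ and every positive power of $N$.

For fixed $\kappa>1$, the orders of the worst follower's variance are as follows.

| | Directed lattice of [1], any dimension | Best network, 1D | Best network, 2D | Best network, 3D and higher |
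|---|---|---|---|---|
| Constant gain errors, white noise | $\sqrt N$ | at least $\log N$ | $1$ | $1$ |
| Full uncertainty | $N$ | $N$ | $\exp(\Theta(\sqrt{\log N}))$ | $1$ |

The closest earlier work is on unpredictable paths. Benjamini, Pemantle, and Peres [9] constructed oriented random paths in $\mathbb Z^3$ with few intersections from a process on $\mathbb Z$ that spreads faster than simple random walk. Häggström and Mossel [10] and Hoffman [11] determined how fast such a process can spread. We use the same passage from $\mathbb Z$ to $\mathbb Z^3$. Those paths have memory and an exactly prescribed law. Ours must be Markov on the lattice, work from every starting site, and resist an adversary who biases every step. Such adversaries appear in [12], [13], and [14] amplifies a single-time hitting probability scale by scale. Our lower bound needs concentration at many times simultaneously. The recursion in our design is in the spirit of Gács's self-simulating automata [15]. That an exactly prescribed shear can suppress fluctuations in 2D is known in physics [16].

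Section II describes the model, states the results, and connects them with random walks. Section III contains the proofs, and Section IV concludes.

## II. Leader-follower multi-agent systems on uncertain lattices

### A. Model

The followers occupy $\Lambda=\{1,\dots,N\}^D$. Every site of $\mathbb Z^D\setminus\Lambda$ carries the leader's state $0$. A *network of range $R$* is a family of gains $w_{vu}\in[0,1]$, for $v\in\Lambda$ and $u\in\mathbb Z^D\setminus\{v\}$, with $w_{vu}=0$ when $|u-v|_\infty>R$. We require that every follower be joined to a site outside $\Lambda$ by a directed path of positive gains. The directed lattice of [1] has $w_{v,v-e_i}=1$ for $i=1,\dots,D$.

The states vanish for $t\le0$ and then obey
$$
\dot x_v(t)=-\sum_u w_{vu}\,\varphi_{vu}\big(t,\;x_v(t)-x_u(t-\tau_{vu}(t))\big)+d_v(t).\tag{1}
$$
Given $\kappa\ge1$, the uncertainty is as follows.

- Each $\varphi_{vu}$ is deterministic and measurable, $\varphi_{vu}(t,0)=0$, and all difference quotients of $\varphi_{vu}(t,\cdot)$ lie in $[1,\kappa]$.
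- Each delay $\tau_{vu}(t)\ge0$ is deterministic and measurable.
- Each $d_v$ is unit white noise plus a continuous centered Gaussian process $g_v$ with $\mathbb E g_v(t)^2\le1$. All these processes are independent.

Let $V_\kappa(w)$ be the supremum of $\operatorname{Var}x_v(t)$ over followers, times, and uncertainties. When the $\varphi_{vu}(t,\cdot)$ are odd, the mean is zero and the variance is the mean-square tracking error.

Let $V^0_\kappa(w)\le V_\kappa(w)$ be the same supremum restricted to constant gain errors and white noise. That is, $\varphi_{vu}(t,z)=m_{vu}z$ with $m_{vu}\in[1,\kappa]$, $\tau=0$, and $g=0$. For $\kappa=1$ this is the largest of the steady-state variances studied in [1].

Constants $c,C>0$ may depend on $D,R,\kappa$, but not on $N$. Asymptotic statements hold for all sufficiently large $N$.

### B. Uniform lattices

**Theorem 1.** *Let $D\ge1$ and $\kappa>1$. Let $w_{vu}=\gamma(u-v)$ for a fixed nonzero, finitely supported $\gamma\ge0$. Then, with $c$ depending also on $\gamma$,*
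$$
V^0_\kappa(w)\ge c\sqrt N,\qquad V_\kappa(w)\ge cN.
$$
*For the directed lattice of [1], both orders are exact.*

The proof is in Section III-B. The errors funnel the influence on one follower into a thin tube, which removes the benefit of dimension.

### C. 1D lattice

**Theorem 2.** *Let $D=1$ and $\kappa\ge1$. Every network of range $R$ satisfies $V_\kappa\ge cN$ and $V_\kappa^0\ge c\log N$. The directed lattice of [1] satisfies $V_\kappa\le 3N/2$.*

See Section III-C for the proof.

### D. 2D lattice

For $D\ge2$, Section II-F defines a network $w^*$ that depends on neither $N$ nor $\kappa$. Each follower $v$ has total gain one and at most two neighbors, of the form $v-z$ with $z\in\{0,1,2\}^D$. Thus $w^*$ is acyclic and has range two.

**Theorem 3.** *Let $D=2$ and $\kappa>1$.*

*(a) Every network of range $R$ satisfies $V_\kappa\ge\exp(c\sqrt{\log N})$.*

*(b) The network $w^*$ satisfies $V_\kappa\le\exp(C\sqrt{\log N})$ and $V_\kappa^0\le C$.*

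Part (a) is proved in Section III-F and part (b) in Section III-E. The lower bound uses only constant linear gain errors and constant random biases $g_v$.

### E. 3D lattice

**Theorem 4.** *Let $D\ge3$. For every $\kappa\ge1$, the network $w^*$ satisfies $\sup_N V_\kappa(w^*)<\infty$.*

The proof is in Section III-E. For $\kappa>1$, coherence under the full uncertainty model is therefore achievable exactly when $D\ge3$, and never by a uniform network.

### F. Connections with random walks

A kernel $p$ is *admissible* if
$$
p(v,u)=\frac{m_{vu}w_{vu}}{\sum_{u'}m_{vu'}w_{vu'}},\qquad m_{vu}\in[1,\kappa].
$$
Let $\Gamma_p(v,y)$ be the expected number of visits to $y$ by the $p$-walk started at $v$ and killed on leaving $\Lambda$. Define
$$
\mathcal E_\kappa(w)=\max_{p,\,v}\sum_{y\in\Lambda}\Gamma_p(v,y)^2 .
$$
Write $W_v=\sum_uw_{vu}\le W:=(2R+1)^D$. Call $w$ *graded* if all directed paths from a follower $v$ to a follower $y$ have the same length $k(v,y)$.

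**Lemma 1.** *Every network satisfies $V_\kappa\ge(\kappa W)^{-2}\mathcal E_\kappa$. If all $W_v\ge1$, then $V_\kappa\le\frac32\mathcal E_\kappa$. If in addition $w$ is graded, then*
$$
V_\kappa^0\le C\max_{p,\,v}\sum_y\frac{\Gamma_p(v,y)^2}{\sqrt{1+k(v,y)}}.\tag{2}
$$

The proof is in Section III-A. It bounds the variance through a backward walk, a familiar device for monotone dynamics (see [17]).

The numbers $\Gamma_p(v,y)p(y,u)$ form a unit flow from $v$ to the leader. By Thomson's principle [6], $\mathcal E_\kappa$ is at least a constant times the effective resistance of the undirected lattice, which has order $N$, $\log N$, or $1$. This bound is attained for $D=1$ and $D\ge3$. Theorem 3 shows that it is not attained for $D=2$ when $\kappa>1$.

A *round* on $\mathbb Z$ consists of disjoint pairs of adjacent sites and a number $q\in(0,1]$. Nominally, a walker on a paired site moves to its partner with probability $q$, and otherwise stays. A walker on an unpaired site stays. In a *perturbed run*, the conditional probability of moving, given the past, may be any number in $[q/\kappa,\kappa q]\cap[0,1]$, except that it equals $1$ when $q=1$.

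**Lemma 2.** *There is a sequence of rounds $\dots,\pi_3,\pi_2,\pi_1$, independent of $\kappa$, with the following property. In any perturbed run of $t$ consecutive rounds, from any starting site, the probability of ending at a given site is at most*
$$
\rho(t):=\frac{\exp\big(C_\kappa\sqrt{\log(t+2)}\big)}{t+1}.
$$

The sequence is constructed in Section III-D. To define $w^*$, give $v$ the coordinates
$$
t=\lfloor(v_1+\dots+v_D)/D\rfloor,\qquad y_i=v_i-t\quad(i<D).
$$
For $\delta\in\{-1,0,1\}$, the step from $v$ to $v-(1,\dots,1)+\delta(e_i-e_D)$ lowers $t$ by one and adds $\delta$ to $y_i$. The gains of $v$ on these steps are the nominal probabilities of $\delta$ in the following round:

- If $D=2$, apply $\pi_t$ to $y_1$.
- If $D\ge3$, apply $\pi_{\lceil t/2\rceil}$ to $y_1$ when $t$ is odd, and to $y_2$ when $t$ is even.

The network is graded. Its positive gains are not bounded away from zero as $N\to\infty$.

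## III. Proofs

### A. Proof of Lemma 1

For constant linear gains and no delay, (1) reads $\dot x=-Lx+d$. Let $Y_t$ be the continuous-time walk with rates $m_{vu}w_{vu}$, killed on leaving $\Lambda$, and let $\lambda_y=\sum_um_{yu}w_{yu}\le\kappa W$. Then $e^{-Lt}(v,y)=\mathbb P_v(Y_t=y)$. The steady-state variance of $x_v$ under white noise is
$$
\int_0^\infty\sum_y\mathbb P_v(Y_t=y)^2\,dt.\tag{3}
$$
Independent standard normal biases $g_y$, constant in time, add
$$
\sum_yL^{-1}(v,y)^2,\qquad L^{-1}(v,y)=\int_0^\infty\mathbb P_v(Y_t=y)\,dt=\frac{\Gamma_p(v,y)}{\lambda_y}.\tag{4}
$$
This proves the lower bound.

For the upper bound, compare two solutions of (1) on $[0,T]$ whose disturbances differ by functions $h_v$. Their difference satisfies
$$
\dot\Delta_v(t)=-\sum_um_{vu}(t)w_{vu}\big(\Delta_v(t)-\Delta_u(t-\tau_{vu}(t))\big)+h_v(t),
$$
with $m_{vu}(t)\in[1,\kappa]$. The total rate at each follower is at least one. Put
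$$
M_v=\sup_{t\le T}|\Delta_v(t)|,\qquad \eta_v=\sup_{t\le T}\int_0^te^{-(t-s)}|h_v(s)|\,ds.
$$
Variation of constants gives $M_v\le\max_p\sum_up(v,u)M_u+\eta_v$. The rows of $p$ can be chosen independently, so one admissible $p$ satisfies $M\le pM+\eta$. Iterating gives $M\le\Gamma_p\eta$, and hence $|\Delta_v(T)|\le\sqrt{\mathcal E_\kappa}\,\|\eta\|_2$.

Now let $h_v=h_v'+h_v''$, where $h'_v\in L^2$ and $h''_v$ lies in the Cameron–Martin space of $g_v$. Since $\mathbb Eg_v(t)^2\le1$, we have $|h_v''(t)|\le\|h''_v\|$. Therefore
$$
\eta_v^2\le\big(\|h'_v\|_2/\sqrt2+\|h''_v\|\big)^2\le\tfrac32\big(\|h'_v\|_2^2+\|h''_v\|^2\big).
$$
The Gaussian Poincaré inequality states that a measurable functional that is $K$-Lipschitz in Cameron–Martin directions has variance at most $K^2$ [18, Ch. 5]. Thus $\operatorname{Var}x_v(T)\le\frac32\mathcal E_\kappa$.

For (2), condition on a jump path from $v$ to $y$, of length $k=k(v,y)$. The conditional probability that $Y_t=y$ is $f(t)/\lambda_y$, where $f$ is the density of a sum of $k+1$ independent exponentials with rates in $[1,\kappa W]$. For $k\ge1$, Fourier inversion gives
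$$
f(t)\le\frac1{2\pi}\int_{\mathbb R}\Big(1+\frac{\omega^2}{\kappa^2W^2}\Big)^{-(k+1)/2}d\omega\le\frac C{\sqrt{k+1}}.
$$
The final bound also holds for $k=0$. Hence $\mathbb P_v(Y_t=y)\le C\,\Gamma_p(v,y)/\sqrt{k+1}$. Apply this to one factor in (3) and use (4) for the other. ∎

### B. Proof of Theorem 1

Let $H$ be the span of the support of $\gamma$, and put $\beta=\frac{1+\kappa}2\sum_z\gamma(z)z$. The linear map $m\mapsto\sum_zm(z)\gamma(z)z$ is onto $H$. So for some $\varepsilon>0$, every drift in $H$ within distance $\varepsilon$ of $\beta$ is realized by multipliers in $[1,\kappa]$.

Let $o$ be a central follower, and let $\zeta(y)$ be the projection of $y-o$ onto $H\cap\beta^\perp$. Choose the multipliers at $y$ to give the drift $\beta-\varepsilon\zeta(y)/|\zeta(y)|$, or $\beta$ if $\zeta(y)=0$. Run $Y_t$ from $o$, at first without killing. It stays in $o+H$.

The generator applied to $|\zeta|^2$ is at most $-2\varepsilon|\zeta|+C$. Hence $\int_0^T\mathbb E|\zeta(Y_t)|\,dt\le CT$. If $\beta\ne0$, the component of $Y_t-o-\beta t$ along $\beta$ is a martingale with variance at most $Ct$. For $T=cN$ with $c$ small, the walk stays in $\Lambda$ until time $T$ with probability at least $0.9$.

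Let $A_t$ be the set of sites of $o+H$ with $|\zeta|\le C$ that lie within $C\sqrt N$ of $o+\beta t$. For large $C$, the inequalities of Markov and Chebyshev show that the killed walk satisfies
$$
\int_0^T\mathbb P_o(Y_t\in A_t)\,dt\ge T/2.
$$
Each $A_t$ has $O(\sqrt N)$ sites, and their union has $O(N)$ sites. By Cauchy–Schwarz, (3) is at least $c\sqrt N$ and the sum in (4) is at least $cN$.

The directed lattice of [1] is graded, and its paths have fewer than $DN$ steps. For each $k$, the numbers $\Gamma_p(v,y)$ with $k(v,y)=k$ sum to at most one. Lemma 1 gives $V_\kappa\le\frac32DN$ and $V^0_\kappa\le C\sqrt N$. ∎

### C. Proof of Theorem 2

A walk from a central follower $o$ must visit each of $cN$ disjoint sets $\{y:Rt\le|y-o|<R(t+1)\}$. Each has at most $2R$ sites, so each contributes at least $1/(2R)$ to $\sum_y\Gamma_p(o,y)^2$. Lemma 1 gives $V_\kappa\ge cN$.

For $1\le t\le cN$, the walk $Y_t$ is alive and within $Ct$ of $o$ with probability at least $1/2$. The integrand in (3) is then at least $c/t$, which gives $V^0_\kappa\ge c\log N$. The upper bound was proved in Section III-B. ∎

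### D. Proof of Lemma 2

Put $k_j=2^j$, $K_j=k_j^3$, $r_0=1$, and $r_j=K_jr_{j-1}$. Partition $\mathbb Z$ into *$j$-blocks* $[ar_j,(a+1)r_j)$, $a\in\mathbb Z$. A *$j$-round* is a round whose sites are the $j$-blocks. A round with no pairs is *idle*.

We use one standard fact. Any permutation of $M$ consecutive sites can be performed by $M$ rounds with $q=1$, by odd-even transposition sort [19, §5.3.4]. Disjoint intervals can be permuted in parallel.

**Construction.** For each $j$-round $\pi$ we define a word $S_j(\pi)=E_j(\pi)M_j$ of ordinary rounds. Let $E_0(\pi)=\pi$ and let $M_0$ be empty. For $j\ge1$, write $k=k_j$ and $K=K_j$, and call the $(j-1)$-blocks *cells*. We describe $E_j(\pi)$ and $M_j$ as lists of $(j-1)$-rounds. Each listed round $\pi'$ is then replaced by $S_{j-1}(\pi')$.

*The exchange $E_j(\pi)$.* In each pair of blocks of $\pi$, permute the $2K$ cells so that corresponding cells of the two blocks are adjacent. Apply one round to these pairs of cells, with the parameter $q$ of $\pi$. Then undo the permutation. This takes $4K+1$ rounds.

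*The mixer $M_j$.* Label the cells of each $j$-block by three base-$k$ digits. The $k$ cells that share their two leading digits are consecutive, and we call them a *group*. Let $\oplus$ denote bitwise addition.

- A *step* with label $\alpha\in\{1,\dots,k-1\}$ changes the last digit from $z$ to $z\oplus\alpha$ with nominal probability $1/k$. It takes $2k+1$ rounds: make the relevant cells adjacent, apply one round with $q=1/k$, and undo the permutation.
- A *sweep* performs the steps $\alpha=1,\dots,k-1$.
- A *refresh* consists of $k$ sweeps. It takes at most $2K$ rounds.

The mixer performs a refresh and then rotates the three digits cyclically, which takes $K$ rounds. It does this three times. Finally it appends idle rounds, at least one, to bring the total for $E_j(\pi)M_j$ to $14K$.

Thus $S_j(\pi)$ consists of $T_j=14^jr_j$ ordinary rounds. Induction on $j$ gives three properties of every perturbed run.

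1. The word $E_j(\pi)$ moves the walker's $j$-block as one perturbed round $\pi$.
2. The word $M_j$ leaves the walker in the $j$-block where it began.
3. During $S_j(\pi)$, the walker stays in its initial $j$-block and that block's partner under $\pi$.

In particular, the walker's cell, observed between the words $S_{j-1}$, performs a perturbed run of the listed $(j-1)$-rounds.

The word $S_j(\text{idle})$ ends with $S_{j-1}(\text{idle})$. These words therefore define a sequence $\dots,\pi_2,\pi_1$ that is, for each $j$, a concatenation of words $S_j(\cdot)$.

**One level.** Fix a digit $z$. At each step of a refresh, the digit jumps with conditional probability between $1/(\kappa k)$ and $\kappa/k$. Call a step with label $\alpha$ an *opportunity* if the current digit is $z\oplus\alpha$. Within one sweep, the number of opportunities is at most one plus the number of jumps. So the expected number of jumps into $z$ in one sweep is at most $\kappa(1+\kappa)/k$.

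The conditional probability that $i$ complete sweeps contain no jump is at most $e^{-i/(2\kappa)}$. Decomposing according to the last jump, we obtain, for any initial part of a refresh,
$$
\mathbb P(\text{some jump occurs and the final digit is }z)\le\frac{\kappa(1+\kappa)}k\Big(1+\sum_{i\ge0}e^{-i/(2\kappa)}\Big)\le\frac{8\kappa^3}k.\tag{5}
$$
A complete refresh has no jump with probability at most $e^{-(k-1)/\kappa}\le2\kappa/k$. These bounds hold conditionally on the past. The mixer refreshes each digit once, so after $M_j$ every cell has probability at most $(10\kappa^3)^3/K$.

Now continue with an initial part of the list for some $S_j(\pi')$. Permutations preserve the largest cell probability. The random round in the exchange at most doubles it. By (5), each complete or partial refresh multiplies it by at most $1+8\kappa^3$, since a group has $k$ cells. Hence, for some $A=A(\kappa)\ge1$,
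$$
\text{every cell has probability at most }A/(2K_j).\tag{6}
$$

**All levels.** We claim that after $M_j$, followed by a proper prefix of any $S_j(\pi')$, every site $z$ has probability at most $A^j/r_j$, from any start. This is trivial for $j=0$.

For $j\ge1$, the word in question consists of complete words $S_{j-1}$ followed by a proper prefix of one. Stop in the last complete word, between $E_{j-1}$ and $M_{j-1}$. By properties 2 and 3, the walker can reach $z$ only if it is now in one of two specified cells. By property 2 and (6), this has probability at most $A/K_j$. Conditionally on the past, the induction hypothesis bounds the remaining probability by $A^{j-1}/r_{j-1}$. The claim follows.

Suppose $2T_j\le t<2T_{j+1}$. Any $t$ consecutive rounds end with a complete word $S_j$ followed by a proper prefix of another. Every site therefore has probability at most
$$
A^j/r_j\le2(112A)^{j+1}/t.
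$$
Since $t\ge r_j=8^{j(j+1)/2}\ge e^{j^2}$, we have $j\le\sqrt{\log t}$. The cases $t<2$ are trivial. ∎

### E. Proof of Theorems 3(b) and 4

Under an admissible kernel for $w^*$, each step is a perturbed round in one transverse coordinate. Killing only decreases the probability of visiting a site. For $D=2$, Lemma 2 gives $\Gamma_p(v,y)\le\rho(k)$ whenever $k(v,y)=k$. The values $\Gamma_p(v,y)$ with $k(v,y)=k$ sum to at most one. By Lemma 1,
$$
V_\kappa\le\frac32\sum_{k\le N}\rho(k)\le e^{C\sqrt{\log N}},\qquad V_\kappa^0\le C\sum_{k\ge0}\frac{\rho(k)}{\sqrt{k+1}}<\infty.
$$

For $D\ge3$, fix a target $k$ steps from $v$. For $i=1,2$, let $u_i$ be the largest probability, over perturbed runs of the remaining rounds of coordinate $i$, that this coordinate ends at its target value. It is a function of the time and of $y_i$. Each step changes only one of $u_1,u_2$, and does not increase its conditional mean. So $u_1u_2$ is a supermartingale along the walk, and
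$$
\Gamma_p(v,y)\le\rho(\lfloor k/2\rfloor)\,\rho(\lceil k/2\rceil).
$$
This bound is summable in $k$. Lemma 1 gives Theorem 4. ∎

### F. Proof of Theorem 3(a)

Write $\mathcal E=\mathcal E_\kappa(w)\ge1$. By Lemma 1, it suffices to show that $\log\mathcal E\ge c\sqrt{\log N}$. We show that gain errors can remove a fixed amount of entropy from the walk at each of about $\log N/\log\mathcal E$ scales. The total amount that can be removed is only about $\log\mathcal E$.

**Step 1: A layered chain.** Let $o$ be a central follower and $n=\lfloor N/(4R)\rfloor$. For $0\le t\le n$, put
$$
\Lambda_t=\{y:Rt\le|y-o|_\infty<R(t+1)\}.
$$
These layers lie in $\Lambda$ and have at most $Cn$ sites each. For $x\in\Lambda_t$, let $P(x,\cdot)$ be the law of the first site of $\Lambda_{t+1}$ visited by the nominal walk from $x$.

Call a Markov kernel $Q$ between successive layers *feasible* if $\kappa^{-1/2}P\le Q\le\kappa^{1/2}P$ entrywise. Write $Q^{a,t}$ for its kernel from layer $a$ to layer $t$. Let $X_t$ be the $Q$-chain from $o$, with marginals $\mu_t$. We claim that every feasible $Q$ satisfies
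$$
\sum_{t\ge a}\sum_yQ^{a,t}(x,y)^2\le\mathcal E\quad(x\in\Lambda_a),\qquad\sum_{t<n}\mathbb E|X_{t+1}-X_t|_\infty\le RN\sqrt{\mathcal E}.\tag{7}
$$

To realize a $Q$-transition from $x$, define $f=Q(x,\cdot)/P(x,\cdot)$ on the next layer, with $f=1$ where $P(x,\cdot)=0$. Extend $f$ inward as a harmonic function of the nominal walk. Its values lie in $[\kappa^{-1/2},\kappa^{1/2}]$, so the Doob transform by $f$ has admissible one-step laws. Its exit law from $x$ is $Q(x,\cdot)$. After layer $n$, continue nominally.

This walk depends on its history, so we apply the usual occupation-measure argument [20]. Let $\nu(y)$ be its expected number of visits to $y$. It is finite, because from any site the walk leaves $\Lambda$ within $N^2$ steps with probability bounded away from zero. Let $p(y,\cdot)$ be the average of the one-step laws used at $y$. Admissible rows form a convex set, so $p$ is admissible. Also $\nu=\delta_x+\nu p$, so $\nu=\Gamma_p(x,\cdot)$ and $\|\nu\|_2^2\le\mathcal E$. Both parts of (7) follow, since $Q^{a,t}(x,y)\le\nu(y)$ and $\|\nu\|_1\le N\|\nu\|_2$.

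Let $h(Q)$ be the average Shannon entropy of $\mu_1,\dots,\mu_n$. The entropy of $\mu_t$ is at least $-\log\|\mu_t\|_2^2$. By (7) and Jensen's inequality,
$$
\log(n/\mathcal E)\le h(Q)\le\log(Cn).\tag{8}
$$
Let $\mathrm{KL}(Q)$ be the relative entropy of the path law of $Q$ with respect to that of $P$.

Put $U=\lceil C_1\mathcal E\rceil$, where $C_1=C_1(R,\kappa)$ is sufficiently large. Below, constants and $O(\cdot)$ terms do not depend on $C_1$. By (8), the values of $h$ at two feasible kernels differ by at most $\log U$.

**Lemma 3.** *There is $c_0=c_0(\kappa)>0$ with the following property. Let $s\ge1$ be an integer with $S:=U^8s\le n/U$. Let $Q$ be feasible with $\mathrm{KL}(Q)\le n/(US)$. Then some feasible $Q'$ satisfies*
$$
h(Q')\le h(Q)-c_0,\qquad\mathrm{KL}(Q')\le Un/s.
$$

Assume the lemma, and let $J=\lfloor\log n/(10\log U)\rfloor$. Starting from $P$, apply it with $s=U^{10(J-1)},\dots,U^{10},1$. Each conclusion supplies the next hypothesis. Thus $c_0J\le\log U$, which gives $\log U\ge c\sqrt{\log n}$ and proves the theorem. Steps 2–6 prove Lemma 3.

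**Step 2: Good windows.** Call a transition $(x,y)$ with $P(x,y)>0$ *saturated* if
$$
Q(x,y)/P(x,y)\notin[\kappa^{-1/4},\kappa^{1/4}].
$$
We will leave these transitions unchanged. The function $Q\log(Q/P)-Q+P$ is nonnegative, and is at least $cQ$ on saturated transitions. By the chain rule for relative entropy, the expected number of saturated transitions is at most $C\,\mathrm{KL}(Q)$.

Divide time into consecutive windows $[a,a+2S]$, discarding the remainder. There are at least $n/(3S)$ windows. By (7) and Markov's inequality, at least half are *good*, in the sense that
$$
\delta:=\mathbb P(\text{a saturated transition occurs in the window})=O(1/U),
$$
$$
\sum_{a<t\le a+2S}\|\mu_t\|_2^2\le\frac{US}n,\qquad\sum_{a\le t<a+2S}\mathbb E|X_{t+1}-X_t|_\infty\le US.
$$
Fix a good window and put $e=a+2S$. We make three choices.

*Times.* Choose a residue class $B$ modulo $s$ in $(a+S,e]$ on which the average of $\|\mu_b\|_2^2$ is at most $U/n$. It has $U^8$ elements.

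*Squares.* Tile the plane by squares of side $\ell=U^2s$. A uniformly shifted tiling separates two sites $x,y$ with probability at most $2|x-y|_\infty/\ell$. So we may fix a tiling for which the probability that $X_{b-s}$ and $X_b$ lie in different squares is $O(1/U)$, on average over consecutive $b-s,b\in B$.

*Slow modes.* By (7), some $m\in(a,a+S]$ makes the squared Hilbert–Schmidt norm of
$$
Q^{a,m}:\ell^2(\Lambda_m)\to L^2(\mu_a)
$$
at most $\mathcal E/S$. Put $k=\lceil U^2n/S\rceil$. Let $\mathcal H$ be the span of the first $k$ right singular vectors, or of all of them if there are fewer. Then
$$
|F|\le1,\ F\perp\mathcal H\quad\Longrightarrow\quad\|Q^{a,m}F\|_{L^2(\mu_a)}^2\le\frac{\mathcal E\,|\Lambda_m|}{Sk}\le\frac1U.\tag{9}
$$

A square meets a layer in at most $4R\ell$ sites. So any $k$ squares contain at most $n/U^3$ sites of that layer. By Cauchy–Schwarz, for any choice of $k$ squares for each $b\in B$,
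$$
\text{the average over }b\in B\text{ of }\mathbb P(X_b\text{ lies in these squares})\text{ is at most }1/U.\tag{10}
$$

**Step 3: A bounded random field.** Let $\tilde Q(x,\cdot)$ be $Q(x,\cdot)$ conditioned on an unsaturated transition. If there is none, keep $Q(x,\cdot)$. The two chains can be coupled to agree until the $Q$-chain first makes a saturated transition.

Take independent fair signs $\varepsilon_b$, $b\in B$. Define functions $G_t,H_t$ on $\Lambda_t$ for $t=e,e-1,\dots,a$ by $G_e=0$ and
$$
G_t=\tilde QH_{t+1}\ \ (t<e),\qquad
H_t=\begin{cases}G_t+\varepsilon_t(1-|G_t|)\,\xi_t,&t\in B,\\ G_t,&t\notin B.\end{cases}
$$
Here $\xi_t$ is constant on each square and takes values in $[-1,1]$. We choose it, as a function of the signs later than $t$, so that
$$
\tilde Q^{m,t}\big((1-|G_t|)\xi_t\big)\perp\mathcal H.
$$
These are at most $k$ homogeneous linear constraints on the values of $\xi_t$. As in [21], take an extreme point of the resulting nonempty polytope. Then $\xi_t=\pm1$ outside at most $k$ squares, which we call *exceptional*.

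By induction, $|G_t|,|H_t|\le1$. The function $G_t$ depends only on the signs later than $t$, and $G_t(y)$ has mean zero for each $y$. For $t>a+S$, the function $\tilde Q^{m,t}G_t$ is bounded by one and orthogonal to $\mathcal H$. Hence (9) and the coupling give, for all signs,
$$
\|\tilde Q^{a,t}G_t\|_{L^1(\mu_a)}\le U^{-1/2}+2\delta.\tag{11}
$$

We next show that the field has order one. Let $\tilde{\mathbb E}$ average over the signs and an independent chain that uses $Q$ until time $a$ and $\tilde Q$ afterward. Put $f_t=\tilde{\mathbb E}|G_t(X_t)|$. For consecutive $b'=b-s$ and $b$ in $B$, Jensen's inequality gives $f_t\ge f_{b'}$ for $b'\le t<b$. With $\theta=1-|G_b|$,
$$
G_{b'}=\tilde Q^{b',b}G_b+\varepsilon_b\tilde Q^{b',b}(\theta\xi_b).
$$
Averaging over $\varepsilon_b$ first, we obtain
$$
f_{b'}\ge\tilde{\mathbb E}\big|\tilde Q^{b',b}(\theta\xi_b)(X_{b'})\big|\ge\tilde{\mathbb E}\big[\theta(X_b)\xi_b(X_b)\xi_b(X_{b'})\big].
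$$
The last integrand equals $\theta(X_b)$ unless the two sites lie in different squares or in an exceptional square. By the choice of tiling, (10), and the coupling, the average of $f_{b'}+f_b$ over consecutive pairs is at least $1-O(1/U)$.

Let $I=[\min B,\max B)$, which contains $S-s$ times. The average of $f_t$ over $I$ is thus at least $\frac12-O(1/U)$. Let $\mathbb E_0$ average over the signs and an independent $Q$-chain. Jensen's inequality and the coupling give
$$
\frac1{|I|}\sum_{t\in I}\mathbb E_0\,G_t(X_t)^2\ge\frac14-O(1/U).\tag{12}
$$

**Step 4: The perturbation.** Define $\eta\in(0,1)$ by $(1+\eta)/(1-\eta)=\kappa^{1/4}$. Given the signs, modify the chain as follows. At time $a$, switch on with probability $(1+\eta G_a(X_a))/(1+\eta)$. While switched on, move from $x\in\Lambda_t$ to $y$ with probability
$$
\begin{cases}Q(x,y),&(x,y)\text{ saturated},\\[2pt] Q(x,y)\,\dfrac{1+\eta H_{t+1}(y)}{1+\eta G_t(x)},&\text{otherwise.}\end{cases}
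$$
These probabilities sum to one because $G_t=\tilde QH_{t+1}$. They form a feasible row by the choice of $\eta$. Switch off after the first saturated transition, or at time $e$. While switched off, use $Q$.

Fix $t\in[a,e]$. Let $\sigma$ be the first $u\in[a,t)$ for which $(X_u,X_{u+1})$ is saturated, and put $\sigma=t$ if there is none. Put $\psi_u=(1+\eta H_u)/(1+\eta G_u)$. Given $X_a$, the modified path up to time $t$ has density
$$
Z_t=\frac{(1+\eta G_\sigma(X_\sigma))\prod_{a<u\le\sigma}\psi_u(X_u)+\eta\,(1-G_a(X_a))}{1+\eta}
$$
with respect to $Q$.

Fix the path, and average over the signs $\varepsilon_u$ with $u\le t$, in increasing order of $u$. For $u\le\sigma$, the factor $\psi_u$ has mean one, and neither $G_\sigma$ nor the later factors depend on $\varepsilon_u$. The remaining averages turn $G_\sigma$ into $\tilde Q^{\sigma,t}G_t$. Likewise, $G_a$ averages to $\tilde Q^{a,t}G_t$. Therefore
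$$
\mathbb E_\varepsilon[Z_t\mid\varepsilon_u,\ u>t]=1+\frac\eta{1+\eta}\Big(\tilde Q^{\sigma,t}G_t(X_\sigma)-\tilde Q^{a,t}G_t(X_a)\Big).\tag{13}
$$
In particular, $Z_e$ has mean one for every path, because $G_e=0$.

Perform this modification in every good window, using independent signs. Call the resulting path law $Q^\varepsilon$. Its average over all signs is exactly the path law of $Q$.

**Step 5: The entropy decreases.** Consider the joint law of the signs and a path drawn from $Q^\varepsilon$. The product of its marginals is the law underlying $\mathbb E_0$, for which $\mathbb E_0G_t(X_t)=0$.

Fix $t\in I$ in a good window. The densities of the other windows average to one. By (13) and (11), the mean of $G_t(X_t)$ under the joint law is
$$
\mathbb E_0[G_t(X_t)Z_t]\ge\frac\eta{1+\eta}\Big(\mathbb E_0G_t(X_t)^2-U^{-1/2}-4\delta\Big).
$$
Here we used that $\sigma=t$ outside an event of probability at most $\delta$. By (12), for large $C_1$ the average of these means over $t\in I$ is at least $\eta/(5(1+\eta))$.

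Since $|G_t|\le1$, Pinsker's inequality bounds the mutual information between the signs and $X_t$ below by half the square of this mean. That mutual information is the entropy of $\mu_t$ minus the expected entropy of $X_t$ under $Q^\varepsilon$. The sets $I$ of the good windows contain at least $n/12$ times in total, and mutual information is nonnegative at all other times. Hence, for some $c_0=c_0(\kappa)>0$,
$$
\mathbb E_\varepsilon h(Q^\varepsilon)\le h(Q)-2c_0.\tag{14}
$$

There are at most $n/(2s)$ signs. Since $Q^\varepsilon$ averages to $Q$, the increase in mean relative entropy equals the mutual information between the signs and the path. Thus
$$
\mathbb E_\varepsilon\mathrm{KL}(Q^\varepsilon)\le\mathrm{KL}(Q)+\frac{n\log2}{2s}\le\frac ns.\tag{15}
$$

**Step 6: Selecting a kernel.** Replace $Q^\varepsilon$ by the Markov kernel
$$
Q'(x,y)=Q^\varepsilon(X_{t+1}=y\mid X_t=x),
$$
keeping $Q(x,\cdot)$ at sites that are never visited. Its rows are averages of feasible rows, so it is feasible. It has the same one-time marginals as $Q^\varepsilon$. By the chain rule and convexity, its relative entropy is no larger.

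By (8), we always have $h(Q)-h(Q')\le\log U$. So (14) shows that $h(Q')\le h(Q)-c_0$ with probability at least $c_0/\log U$. By (15), $\mathrm{KL}(Q')>Un/s$ with probability at most $1/U$. For large $C_1$ we have $1/U<c_0/\log U$, so some choice of signs gives both conclusions of Lemma 3. This proves the lemma and Theorem 3(a). ∎

## IV. Conclusions

For single-integrator followers with nonnegative bounded gains of fixed range, we have determined the optimal worst-case variance under the uncertainty model (1) with $\kappa>1$. It is $\Theta(N)$ in 1D, $\exp(\Theta(\sqrt{\log N}))$ in 2D, and bounded in three or more dimensions. Uniform lattices lose their coherence under arbitrarily small nonreciprocal gain errors. A single hierarchical network with two neighbors per follower keeps it in 3D for every finite error ratio. We have not determined the optimal order of $V^0_\kappa$ in 1D, the sharp dependence on $\kappa$, or the limits for signed or dynamic feedback.
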